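# The Price of Malicious Clients in Shuffle-Private Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffle differential privacy lets a reinforcement learning (RL) agent pay only an additive privacy cost, as a trusted server would. We show that this guarantee does not survive malicious clients. Each client is malicious with probability $\alpha$. Malicious clients see the anonymized honest messages of their batch, but may submit only what an honest client could have submitted. With $X$ states, $A$ actions, horizon $H$ and $K$ episodes, every algorithm that keeps the honest clients $\varepsilon$-private has regret $\Omega(\min\{HK,\frac{\alpha}{\varepsilon}\sqrt{XAH^3K}\})$. This holds for any number of messages and any adaptive batch schedule, whereas a trusted server pays no such term. If batches hold at most $L$ users, a malicious fraction $\widetilde O(\varepsilon\sqrt L)$ forces regret $\Omega(HK)$. A protocol with one bit per user matches our bounds up to logarithms and a polynomial in $X$ and $H$. For bandits, this determines the minimax regret up to logarithms.

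**Index Terms:** Reinforcement learning, shuffle differential privacy, malicious clients, regret lower bound.

## I. Introduction

In many networked systems, a coordinator sends a policy to a stream of devices and learns from the trajectories they report. These trajectories are sensitive. If the coordinator is trusted, differential privacy (DP) adds a term proportional to $1/\varepsilon$ to the regret [2]. If each device must protect itself, the $\sqrt K$ term is multiplied by $1/\varepsilon$ [3]. Bai, Talebi, Zhao, Cheng and Chen [1] showed that an anonymizing shuffler suffices for the additive cost, with regret $\widetilde O(\sqrt{XAH^3K}+X^3AH^6/\varepsilon)$.

Their devices all follow the protocol, and they leave malicious clients to future work. When a fraction $\alpha$ of the clients lie about their trajectories, even a trusted server loses order $\alpha K$. In the shuffle model, however, the clients also generate the privacy noise. *Can the privacy cost stay additive when some of the clients who generate the noise are malicious?*

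We prove that it cannot. For a linear counter the reason is simple. Noise of size $1/\varepsilon$ shared among $n$ users gives each a share of size $1/(\varepsilon\sqrt n)$, and malicious users can align their shares. A proof for all protocols faces three obstacles. The protocol may use arbitrary messages and a nonlinear analyzer. The attackers are a random subset of the users and cannot delete honest messages. Finally, one attack must hide order $XAH$ alternatives at once, since an attack aimed at one alternative could tell the agent where to look.

Our results are expressed through the rate

$$
\Phi(D)=\min\Big\{K,\ \big(\sqrt{DK}+\alpha K\big)\Big(1+\frac{1}{\varepsilon\sqrt{\min\{L,K/D\}}}\Big)\Big\},
$$

where $L$ is the largest permitted batch size. Taking $L=K$ imposes no restriction. The contributions are as follows.

- **Attack design:** We construct attacks on every shuffle protocol that use only valid encoder outputs.
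- **Lower bound:** The minimax regret is $\widetilde\Omega(H\,\Phi(XAH))$. The term $\frac\alpha\varepsilon\sqrt{XAH^3K}$ is obtained with no logarithmic loss.
- **Upper bound:** A one-bit algorithm has regret $\widetilde O(X^2H^2\,\Phi(X^3AH^2))$. The dependence on $K,L,A,\varepsilon$ and $\alpha$ is therefore tight up to logarithms.

**Table I. Regret for $X=H=1$, up to logarithms and capped at $K$**

| Privacy model | Clients | Regret |
|---|---|---|
| Shuffle [1], [4] | honest | $\sqrt{AK}+A/\varepsilon$ |
| Central (cf. [5]) | malicious | $\sqrt{AK}+A/\varepsilon+\alpha K$ |
| Local (cf. [6], [7]) | malicious | $(\sqrt{AK}+\alpha K)/\varepsilon$ |
| Shuffle (this paper) | malicious | $(1+\alpha/\varepsilon)\sqrt{AK}+A/\varepsilon+\alpha K$ |
| Shuffle, $L\le K/A$ (this paper) | malicious | $(\sqrt{AK}+\alpha K)(1+1/(\varepsilon\sqrt L))$ |

Section II states the problem and Section III builds the attacks. Sections IV and V give the lower and upper bounds. Sections VI–VIII contain the discussion, related work and conclusion. Full proofs are in the appendices.

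## II. Preliminaries and Problem Formulation

### A. Episodic Reinforcement Learning

We consider episodic Markov decision processes (MDPs) with $X$ states, $A\ge2$ actions, horizon $H$, step-dependent transitions, binary rewards and initial law $d_1$. Policies may be randomized and history-dependent. Let $V^\pi$ be the expected total reward of $\pi$, and let $V^\star=\max_\pi V^\pi$. Episode $k$ serves a new user with policy $\pi_k$, and

$$\mathrm{Regret}(K)=\sum_{k=1}^K(V^\star-V^{\pi_k}).$$

### B. Differential Privacy and Shuffle Model

An *encoder* $\mathcal E$ is a randomized map, with finite range, from trajectories to multisets of messages. Its output is a *bundle*. A bundle is *valid* if $\mathcal E$ outputs it with positive probability on some trajectory.

We write multiset union as $+$ and call a sum of bundles a *pool*. The shuffler reveals exactly the pool of a batch [8]. If a bundle has law $\mu$, a pool of $m$ independent bundles has law $\mu^{*m}$.

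An encoder is *private for $m$ users* if their pool is $(\varepsilon,\beta)$-DP. That is, if an event has probability $p$, then after one trajectory is changed it has probability at most $e^\varepsilon p+\beta$. By post-processing, such an encoder is private for any larger number of users.

### C. Problem Formulation: Shuffle-Private RL with Malicious Clients

Fix $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2]$. Before each batch, the agent chooses a size $n\le L$, one policy and one encoder. The choice may depend on all earlier pools and on the agent's own randomness. Each user joins one batch.

Malicious clients cannot be relied on for noise, so we use the robust form of shuffle privacy [9].

**Definition 1 (Private algorithm).** An algorithm is *private* if, in every batch of size $n$, its encoder is private for $\max\{1,n-\lceil\alpha n\rceil\}$ users.

**Definition 2 (Adversary).** Each user is malicious independently with probability $\alpha$. The adversary knows the MDP, the agent's choices and which users are malicious. In each batch it sees the pool of the honest users. It then submits exactly one valid bundle for each malicious user.

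An adversary that moves last in this way is called *rushing*. Ours cannot choose whom to corrupt, flood the shuffler, or link honest messages to their senders.

The minimax regret $\mathcal R^\star$ is the infimum over private algorithms of the supremum, over MDPs and adversaries, of $\mathbb E[\mathrm{Regret}(K)]$. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides polylogarithmic factors in $K$ and $1/\beta$.

## III. Attack Design

Privacy forces two nearby trajectory laws to give pool laws whose likelihood ratio is essentially $1+u$, with $u$ uniformly small (Lemma 10). The attacks cancel $u$ by adding bundles. For a law $\Pi$ on pools and a possibly signed kernel $\kappa$, write $\Pi\circ\kappa$ for the image of $\Pi(U)\kappa_U(z)$ under $(U,z)\mapsto U+z$.

### A. The Influence of One Client

Because a pool is symmetric in its users, any perturbation of its law can be attributed to the last user, at a cost of order $\sqrt m$.

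**Lemma 3.** Let $u$ have mean zero under $\mu^{*m}$. There is a function $\psi(U,z)$ such that $\mu^{*(m-1)}\circ(\psi\mu)=u\,\mu^{*m}$ and, for every $U$,

$$\sum_z\psi(U,z)\mu(z)=0,\qquad \sum_z\psi(U,z)^2\mu(z)\le4m\|u\|_\infty^2 .$$

If $1+\psi$ were nonnegative, one client could produce the law $(1+u)\mu^{*m}$ by sampling from $(1+\psi)\mu$. In general it is not. We handle the negative part in two ways.

### B. Replacing Deletions by Additions

A negative weight amounts to deleting a bundle. We add that bundle in the competing environment instead. The expected number of such bundles is *quadratic* in $u$, which lets many alternatives share one attack budget.

**Lemma 4.** Suppose $(1+u)\mu^{*m}$ is a probability law. There is a coupling of $U\sim\mu^{*(m-1)}$, $W\sim(1+u)\mu^{*m}$ and an integer $R\ge0$ such that

$$U+J=W+J',\qquad \mathbb E R\le m\|u\|_\infty^2,$$

where $J$ is a sum of $R+1$ valid bundles and $J'$ is a sum of $R$ valid bundles.

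### C. Matching Two Environments

When there are very many batches, each must leak almost nothing. We then assign the positive part of $\psi$ to one environment and the negative part to the other.

**Lemma 5.** Let $\nu,\nu'$ be trajectory laws with $\mathrm{TV}(\nu,\nu')\le\gamma$ and $\nu\le2\nu'$. Let $\mu,\mu'$ be their bundle laws under an encoder that is private for $\max\{1,m-1\}$ users. Suppose $24\varepsilon\gamma m^{3/2}\le\rho\le1$. Then there are probability kernels $\kappa,\kappa'$ on valid bundles with $\kappa_U\ge(1-\rho)\mu$, $\kappa'_U\ge(1-\rho)\mu'$ and

$$\mathrm{TV}\big(\mu^{*(m-1)}\circ\kappa,\ \mu'^{*(m-1)}\circ\kappa'\big)\le9m\gamma\beta .$$

The last client thus needs to deviate only with probability $\rho$. This matters for batches that rarely contain a malicious user.

## IV. Performance Limit

**Theorem 6 (Regret lower bound).** Let $\beta\le1/(100K)$. Suppose either $X=H=1$, or $X\ge4$ and $H\ge2\log_2X$. For every $L$,

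$$\mathcal R^\star\ge c\min\Big\{HK,\ \Big(1+\frac\alpha\varepsilon\Big)\sqrt{XAH^3K}\Big\}
\qquad\text{and}\qquad
\mathcal R^\star\ge\frac{c\,H\,\Phi(XAH)}{\log(4K)} .$$

The proof uses MDPs that behave like bandits with $D\asymp XAH$ arms, one of which is better by $\Delta$. Suppose a batch of size $n$ plays arm $j$ with probability $p_j$. We move from alternative $j$ to a null environment in $\ell\asymp\alpha n$ steps of Lemma 4. The expected number of bundles that the null environment must add is of order $\varepsilon^2\Delta^2n^3p_j^2/\ell$.

We reserve $\ell p_j$ malicious users for arm $j$, so all arms are served at once. The reserve is exceeded with probability $O((\varepsilon\Delta/\alpha)^2np_j)$. Each play of an arm therefore leaks order $(\varepsilon\Delta/\alpha)^2$, in place of the usual $\Delta^2$, however the plays are batched. The term $\alpha K/(\varepsilon\sqrt L)$ comes from Lemma 5.

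**Corollary 7 (No additive guarantee).** Fix $X,A,H$ as in Theorem 6. No family of private algorithms has regret $\widetilde O(\sqrt K+1/\varepsilon+\alpha K)$ for all $K,\varepsilon,\alpha,\beta$.

Indeed, take $\alpha=K^{-1/4}$, $\varepsilon=K^{-3/4}$ and $\beta=K^{-2}$. That bound would be $\widetilde O(K^{3/4})$, while Theorem 6 gives $\Omega(K)$.

## V. Algorithm Design and Guarantee

### A. A One-Bit Privatizer

Let $\beta\in(0,1)$ and $\iota=\log(4K^2/\beta)$. To estimate the probability of an event from $t=2^b$ episodes, use batches of size $n$, the largest power of two not exceeding $\min\{t,L\}$. Put $q=\min\{1/2,c\varepsilon\sqrt{n/\iota}\}$.

With probability $q$, a user sends $+1$ if the event occurred and $-1$ if it did not. Otherwise the user sends a uniform sign. The estimate is $\frac12+\frac{\bar y}{2q}$, where $\bar y$ is the average of the $t$ messages. This is shuffled randomized response [8].

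**Lemma 8.** This protocol is private. Against any adversary, with probability at least $1-K^{-2}$, its error is at most

$$\tau(t)=C\iota\Big(\frac1{\sqrt t}+\alpha\Big)\Big(1+\frac1{\varepsilon\sqrt{\min\{t,L\}}}\Big).$$

### B. Policy Elimination

The algorithm keeps a set $\mathcal M$ of models, initially all MDPs of the given size. A deterministic Markov policy is *active* if it is optimal for some model in $\mathcal M$. Its *width* is $\max_{M,M'\in\mathcal M}|V_M^\pi-V_{M'}^\pi|$.

> **Algorithm 1.** In stage $b=0,1,\dots$, repeat the following *probe* $S=XAH\lceil\log_2(4K)\rceil$ times.
>
> 1. Deploy an active policy of largest width.
> 2. For each of the $2X^2H$ events $\{x_h=x,\ r_h=r,\ x_{h+1}=x'\}$, run the Privatizer on $2^b$ fresh episodes.
> 3. Delete every model whose probability for one of these events is more than $\tau(2^b)$ from the estimate.
>
> Stop after $K$ episodes. Users in an unfinished batch send nothing. If $\mathcal M$ becomes empty, deploy any policy.

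**Theorem 9 (Regret upper bound).** Algorithm 1 is private, and against any adversary

$$\mathbb E[\mathrm{Regret}(K)]\le\widetilde O\big(X^2H^2\,\Phi(X^3AH^2)\big).$$

In particular, $\mathcal R^\star=\widetilde\Theta(\Phi(A))$ for $A$-armed bandits when $0<\beta\le1/(100K)$.

## VI. Discussion

**Where shuffling falls short of trust.** A trusted server can run Algorithm 1 on raw counts plus Laplace noise. The error is then $\widetilde O(t^{-1/2}+\alpha+1/(\varepsilon t))$. The same proof gives regret $\widetilde O(\sqrt K+1/\varepsilon+\alpha K)$ for fixed $X,A,H$, so Corollary 7 separates the two models.

The separation concerns strong privacy. With unrestricted batches, the new term dominates $\Phi(D)$ when $\varepsilon<\alpha$ and $D/\alpha^2<K<D/\varepsilon^2$. With $L<1/\varepsilon^2$, the cost of contamination stays inflated by $\widetilde\Omega(1/(\varepsilon\sqrt L))$, up to the trivial cap, however large $K$ is.

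**Message checks do not help.** Every malicious bundle is a possible honest output, so the attacks pass rate limits and well-formedness checks. The lower bound uses only that $+$ is commutative and associative. It therefore also covers secure aggregation with validated inputs, under the same privacy definition.

**Limitations.** For general MDPs, the bounds differ by a factor of at most $\widetilde O(X^4H^2)$, which we do not close. The lower bound uses rushing, and we make no such claim for adversaries who cannot see the honest pool. Encoders tied to user identities, and users who join several batches, are outside the model.

## VII. Related Work

**Private sequential decision-making.** Lower bounds for private tabular RL are known under joint privacy [2] and local privacy [3], with recent improvements in the local case [10], [11]. They assume honest users, as do the shuffle algorithms of [1], [4]. Privacy and contamination have been combined for central [5] and local [7] bandits.

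**Manipulation of private protocols.** The closest result is that of Cheu, Smith and Ullman [6], who show that locally private protocols inevitably amplify manipulation by $1/\varepsilon$. This corresponds to $L=1$. Multi-message shuffle encoders need not be locally private, so their attack does not transfer.

In the shuffle model, Cheu and Zhilyaev [12] analyze manipulation of particular histogram protocols. Asi et al. [13] prove a lower bound for analyzers that sum the messages. Wang et al. [14] give a defense whose error grows in proportion to the number of attackers. Murakami, Sei and Eriguchi [15] argue informally that user-generated noise makes poisoning unavoidable, and move the noise to the shuffler. Theorem 6 proves a sharp form of that claim for rushing adversaries, with no restriction on the analyzer.

**Proof techniques.** The hard MDPs follow Domingues et al. [16], and Lemma 11 adapts the argument of Auer et al. [17]. Lemma 10 is a variant of a lemma of Karwa and Vadhan [18]. The influence of $\sqrt n$ participants is familiar from collective coin flipping [19] and from poisoning by concentration of measure [20], where the attacker chooses which inputs to replace. Algorithm 1 combines policy elimination [1], [21] with an eluder-type count [22]. The new ingredients are the attacks built from Lemmas 3–5 and the sharing of one attack among all alternatives.

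## VIII. Conclusion and Future Work

The additive privacy cost of shuffle-private RL depends on honest clients. Against rushing clients, privacy and contamination multiply, and one-bit randomized response already attains the best trade-off. The exact powers of $X$ and $H$ remain open, as does a computationally efficient version of Algorithm 1.

## Appendix A. Supporting Lemmas

For laws on a finite set, define

$$\mathrm{dist}(Q,Q')=\min_{\widetilde Q}\big\{\mathrm{KL}(Q\|\widetilde Q)+\mathrm{TV}(\widetilde Q,Q')\big\}.$$

This function is jointly convex. It is at most $\mathrm{KL}(Q\|Q')$ and at most $\mathrm{TV}(Q,Q')$.

**Lemma 10.** Let the encoder be private for $m$ users. Let $\mathrm{TV}(\nu,\nu')\le\gamma$, let $\mu,\mu'$ be the bundle laws, and put $\eta=2\varepsilon m\gamma$. If $\eta\le1$, there is a law $\Lambda_m=(1+u)\mu^{*m}$ with

$$e^{-\eta}\le1+u\le e^{\eta},\qquad\|u\|_\infty\le4\varepsilon m\gamma,\qquad\mathrm{TV}(\Lambda_m,\mu'^{*m})\le3m\gamma\beta .$$

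For every $\eta$, we have $\mathrm{dist}(\mu^{*m},\mu'^{*m})\le16\varepsilon^2m^2\gamma^2+3m\gamma\beta$.

*Proof.* Fix an event. Let $f(t)$ be its probability when the trajectories are i.i.d. from $(1-t)\nu+t\nu'$. Let $g(s)$ be the same probability with one trajectory fixed to $s$. Privacy gives

$$\max g-\min g\le(e^\varepsilon-1)\min g+\beta\le2\varepsilon f(t)+\beta.$$

Since $f'(t)=m\sum_s(\nu'-\nu)(s)g(s)$, we get $|f'|\le m\gamma(2\varepsilon f+\beta)$. Hence $f(1)\le e^\eta(f(0)+m\gamma\beta)$, and likewise with $0$ and $1$ exchanged.

Suppose $\eta\le1$. Clip $\mu'^{*m}$ pointwise to $[e^{-\eta}\mu^{*m},e^\eta\mu^{*m}]$. By the last two inequalities, the mass removed and the mass added are each at most $3m\gamma\beta$. Restore total mass one by only adding or only removing mass within these intervals. This gives $\Lambda_m$.

Finally, $e^\eta-1\le2\eta$ gives the bound on $u$, and also $\mathrm{KL}(\mu^{*m}\|\Lambda_m)\le\chi^2(\mu^{*m}\|\Lambda_m)\le4\eta^2$. If $\eta>1$, the last claim follows from $\mathrm{dist}\le1$. ∎

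**Hard instances.** For $X\ge4$, put $G=\lfloor H/4\rfloor$, and let $B$ be the largest power of two with $2B+2\le X$. Use a waiting state, a complete binary tree with $B$ leaves, and two absorbing states called good and bad.

An episode starts in the waiting state. Action 1 moves to the root and other actions stay, except that at step $G$ all actions move to the root. In the tree, action 1 goes left and other actions go right. An *arm* consists of a departure time, a leaf and an action at that leaf. Playing an arm leads to the good state with the arm's success probability, and otherwise to the bad state.

The only reward is 1 per step in the good state during the last $G$ steps. Absorption occurs by the first of these steps, because $1+\log_2B\le H/2\le H-2G$. The number of arms is $D=GBA\ge XAH/64$. For $X=H=1$, use a Bernoulli bandit with $D=A$ and $G=1$.

In $M_0$, all success probabilities are $1/2$. In $M_j$, arm $j$ instead has success probability $1/2+\Delta$, where $\Delta\le1/4$. A policy plays arm $j$ with a probability $p_j$ that does not depend on the instance, and $\sum_jp_j=1$. Its regret per episode in $M_j$ is $G\Delta(1-p_j)$.

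Write $\nu_j$ and $\mu_j$ for the trajectory and bundle laws in $M_j$, so that $\mathrm{TV}(\nu_0,\nu_j)=\Delta p_j$. Let $N_j$ be the sum of $np_j$ over all batches, and put $T=3K/(2D)$.

**Lemma 11.** Fix an adversary for each instance whose behavior depends only on the current batch. Let $Q_j$ be the resulting law of that batch's pool in $M_j$.

(a) Suppose $\mathrm{dist}(Q_0,Q_j)\le np_j/(30T)$ for every batch and every $j$ with $np_j\le T$. Then the expected regret on some $M_j$ is at least $G\Delta K/24$.

(b) Suppose $\mathrm{TV}(Q_1,Q_2)\le n/(2K)$ for every batch. Then the expected regret on $M_1$ or $M_2$ is at least $G\Delta K/8$.

*Proof.* (a) Choose $j$ with $\mathbb E_0N_j\le K/D$, so that $\mathbb P_0(N_j\le T)\ge1/3$. Stop as soon as the agent chooses a batch that would take the running sum of $np_j$ above $T$. The stopped transcript determines whether $N_j\le T$.

Let $\widetilde{\mathbb P}$ be the law of the stopped transcript when each pool is drawn from the minimizer $\widetilde Q$ in $\mathrm{dist}(Q_0,Q_j)$. Along every path the distances sum to at most $1/30$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\widetilde{\mathbb P})\le1/30$. Coupling batch by batch gives $\mathrm{TV}(\widetilde{\mathbb P},\mathbb P_j)\le1/30$. By Pinsker's inequality,

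$$\mathbb P_j(N_j\le T)\ge\tfrac13-\sqrt{\tfrac1{60}}-\tfrac1{30}\ge\tfrac16.$$

On this event the regret is at least $G\Delta(K-T)\ge G\Delta K/4$.

(b) The two transcripts are within total variation $1/2$. Since $N_1+N_2\le K$, we get $\mathbb P_1(N_1\le K/2)+\mathbb P_2(N_2\le K/2)\ge1/2$. One of these events has probability at least $1/4$, and on it the regret is at least $G\Delta K/2$. ∎

## Appendix B. Proof of Theoretical Results

### A. Proof of Lemma 3

Let $Z_1,\dots,Z_m$ be i.i.d. from $\mu$, let $W=\sum_iZ_i$, and let $F=u(W)$. Define

$$g_i(z_{<i},z)=\mathbb E[F\mid Z_{<i}=z_{<i},Z_i=z]-\mathbb E[F\mid Z_{<i}=z_{<i}],$$

so that $F=\sum_ig_i(Z_{<i},Z_i)$.

Condition on $Z_{<i}=z_{<i}$. By symmetry, for every $l\ge i$, the variable $g_i(z_{<i},Z_l)$ is the projection of $F$ onto the mean-zero functions of $Z_l$. These $m-i+1$ subspaces are orthogonal. Bessel's inequality gives

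$$\|g_i(z_{<i},\cdot)\|_{L^2(\mu)}\le\|u\|_\infty/\sqrt{m-i+1}.$$

Set

$$\psi(U,z)=\mathbb E\Big[\sum_{i=1}^mg_i(Z_{<i},z)\ \Big|\ Z_1+\dots+Z_{m-1}=U\Big],$$

and set $\psi=0$ when $U$ has probability zero. Then $\psi(U,\cdot)$ has mean zero. By the triangle inequality, its $L^2(\mu)$ norm is at most $\|u\|_\infty\sum_{l\le m}l^{-1/2}\le2\sqrt m\|u\|_\infty$.

Let $U=Z_1+\dots+Z_{m-1}$. Exchanging $Z_i$ and $Z_m$ changes neither $Z_{<i}$ nor $W$. Hence, for any function $\phi$,

$$\mathbb E[\psi(U,Z_m)\phi(W)]=\sum_i\mathbb E[g_i(Z_{<i},Z_m)\phi(W)]=\sum_i\mathbb E[g_i(Z_{<i},Z_i)\phi(W)]=\mathbb E[u(W)\phi(W)].$$

This is the claimed identity. ∎

### B. Proof of Lemma 4

Form a finite bipartite multigraph. Its left vertices are the pools of $m-1$ valid bundles, and its right vertices are the pools of $m$ valid bundles. For each pair $(U,z)$, send flow

$$\mu^{*(m-1)}(U)\,\mu(z)\,(1+\psi(U,z))$$

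from $U$ to $U+z$. A negative value means flow from right to left.

By Lemma 3, the net outflow at $U$ is $\mu^{*(m-1)}(U)$, and the net inflow at $W$ is $(1+u(W))\mu^{*m}(W)$. Since $\max\{0,-1-y\}\le y^2/4$, the total right-to-left flow is at most $m\|u\|_\infty^2$.

Decompose the flow into cycles and directed paths from sources to sinks. The paths have total weight one, so we may draw one according to its weight. Its endpoints $U$ and $W$ have the required laws. Its number $R$ of right-to-left edges has mean at most the total right-to-left flow.

Write the path as $U=U_0,W_1,U_1,\dots,U_R,W_{R+1}=W$, where $W_{i+1}=U_i+z_i$ and $W_i=U_i+z_i'$. Induction gives $U+z_0+\dots+z_R=W+z_1'+\dots+z_R'$. ∎

### C. Proof of Lemma 5

The hypothesis implies $2\varepsilon m\gamma\le1$. Take $\Lambda_m=(1+u)\mu^{*m}$ and $\Lambda_{m-1}$ from Lemma 10, where $\Lambda_0$ is the point mass at the empty pool. Put $\Pi=\mu^{*(m-1)}$, and take $\psi$ from Lemma 3.

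The positive and negative parts $\psi^\pm(U,\cdot)$ have a common $\mu$-mean $w_U$, and $w_U\le\sqrt m\|u\|_\infty\le\rho/6$. Define

$$\kappa_U=\mu+(\psi^+-w_U)\mu,\qquad\kappa'_U=\mu'+\frac{\Pi(U)}{\Lambda_{m-1}(U)}(\psi^--w_U)\mu,$$

where both corrections are zero if $\Pi(U)=0$. Both kernels have mass one. The required lower bounds follow from $\Pi\le e\Lambda_{m-1}$, $\mu\le2\mu'$ and $2ew_U\le\rho$.

By Lemma 3,

$$\Pi\circ\kappa-\Lambda_{m-1}\circ\kappa'=\mu^{*m}+\Pi\circ(\psi\mu)-\Lambda_{m-1}*\mu'=\Lambda_m-\Lambda_{m-1}*\mu' .$$

Both laws on the right are within $3m\gamma\beta$ of $\mu'^{*m}$. Replacing $\Lambda_{m-1}$ by $\mu'^{*(m-1)}$ on the left costs at most another $3m\gamma\beta$. ∎

### D. Proof of Theorem 6

We verify a condition of Lemma 11 for four choices of $\Delta$. Each is replaced by $1/4$ if it is larger. A malicious user who does not *deviate* simulates an honest user. The adversary therefore knows the pool of all non-deviating users. Note that $\beta T\le3/400$.

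**Step 1: No attack.** This step and the next are standard. Let $\bar n=\min\{L,K/D\}$. If $np_j\le T$, then $np_j\le3\bar n/2$. The Bernoulli KL bound and Lemma 10 give

$$\mathrm{dist}(Q_0,Q_j)\le\min\{4\Delta^2,\ 24\varepsilon^2\bar n\Delta^2+\beta\}\,np_j .$$

So Lemma 11(a) applies with $\Delta=\frac1{50}\sqrt{D/K}\max\{1,1/(\varepsilon\sqrt{\bar n})\}$.

**Step 2: False trajectories.** Take $\Delta=\alpha/2$. In $M_j$, each malicious user encodes a trajectory from the instance in which arm $j$ has success probability $\alpha/2$. Since $(1-\alpha)(\frac12+\frac\alpha2)+\alpha\cdot\frac\alpha2=\frac12$, all bundles are i.i.d. from $\mu_0$. So Lemma 11(b) applies.

**Step 3: One attack for all arms.** Fix a batch. Call it *attacked* if $\alpha n\ge4$ and it contains at least $\alpha n/2$ malicious users. Otherwise nobody deviates. By Chebyshev's inequality, the latter has probability at most $4/(\alpha n)$. For an attacked batch, put $\ell=\lfloor\alpha n/4\rfloor\ge\alpha n/8$.

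*The coupling for one arm.* Fix an arm $j$, put $\gamma=\Delta p_j/\ell$, and suppose $2\varepsilon n\gamma\le1$. For $0\le i\le\ell$, let

$$\mu^{(i)}=\mu_j+\tfrac i\ell(\mu_0-\mu_j),\qquad W_i\sim(\mu^{(i)})^{*(n-2\ell+i)} .$$

Consecutive trajectory laws are at distance $\gamma$, and Definition 1 gives privacy at all these pool sizes.

For each $i\ge1$, apply Lemma 10 to $\mu^{(i-1)},\mu^{(i)}$ with $m=n-2\ell+i$. Lemma 4 couples $W_{i-1}$ with a pool of law $\Lambda_m$, with $\mathbb ER\le n(4\varepsilon n\gamma)^2$. A maximal coupling makes that pool equal to $W_i$, except with probability $3n\gamma\beta$.

Glue these $\ell$ couplings into a Markov chain, and write $U_j=W_0$ and $W=W_\ell$. Except with probability $3n\Delta p_j\beta\le\beta np_j$,

$$U_j+J_j=W+J_j', \tag{1}$$

where $J_j$ consists of $\ell+R_j$ valid bundles and $J_j'$ consists of $R_j$ valid bundles. Moreover,

$$\mathbb ER_j\le16\varepsilon^2\Delta^2n^3p_j^2/\ell.$$

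Call $j$ *covered* if (1) holds and $R_j\le\ell p_j$. By Markov's inequality,

$$\mathbb P(j\text{ is not covered})\le\frac{16\varepsilon^2\Delta^2n^3p_j}{\ell^2}+\beta np_j\le\Big(\frac{1024\,\varepsilon^2\Delta^2}{\alpha^2}+\beta\Big)np_j . \tag{2}$$

If $p_j=0$, then $R_j=0$ and (2) still holds. If $2\varepsilon n\gamma>1$, draw $U_j\sim\mu_j^{*(n-2\ell)}$ independently and declare $j$ not covered. Then (2) holds because its middle expression exceeds one.

*The joint coupling.* The law $\mu_0^{*(n-\ell)}$ of $W$ does not depend on $j$. We may therefore use one $W$ for all arms, with the chains independent given $W$. The covered arms satisfy $\sum R_j\le\ell\sum p_j\le\ell$. Let $J_0$ consist of all their $J'_j$, padded with copies of a fixed valid bundle to exactly $\ell$ bundles.

*The adversaries.* In $M_0$, exactly $\ell$ users deviate. The adversary takes the pool of the others as $W$, samples the remaining variables from their conditional law, and submits $J_0$. The agent sees $W+J_0$.

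In $M_j$, exactly $2\ell\le\alpha n/2$ users deviate. The adversary takes the pool of the others as $U_j$ and samples the remaining variables from their conditional law. If $j$ is not covered, it submits arbitrary valid bundles. If $j$ is covered, it submits $J_j$ together with the bundles of $J_0$ other than $J_j'$. These are $(\ell+R_j)+(\ell-R_j)=2\ell$ valid bundles. By (1), the agent again sees $W+J_0$.

Thus (2) bounds the total variation distance between the pools of an attacked batch in $M_0$ and $M_j$. For other batches, Lemma 10 gives $\mathrm{dist}\le16\varepsilon^2\Delta^2n^2p_j^2+\beta np_j$. By convexity,

$$\mathrm{dist}(Q_0,Q_j)\le\Big(\frac{1024\,\varepsilon^2\Delta^2}{\alpha^2}+\frac{64\,\varepsilon^2\Delta^2}{\alpha}+\beta\Big)np_j .$$

So Lemma 11(a) applies with $\Delta=\frac{\alpha}{300\varepsilon}\sqrt{D/K}$.

**Step 4: Bounded batches.** Put $\lambda=8\log(4K)$ and $\Delta=\alpha/(48\lambda\varepsilon\sqrt L)$. All mixtures of $\nu_1$ and $\nu_2$ have success probabilities in $[1/2,3/4]$. Any two of them are therefore within a factor 2 pointwise. Also $\mathrm{TV}(\nu_1,\nu_2)\le\Delta$.

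*Case $\alpha n\le\lambda$.* The batch contains a malicious user with probability

$$\rho=1-(1-\alpha)^n\ge\frac{\alpha n}{2\lambda}\ge24\varepsilon\Delta n^{3/2}.$$

Apply Lemma 5 to $\nu_1,\nu_2$ with $m=n$. If the batch has a malicious user, exactly one deviates. Given the pool $U$ of the others, that user samples from $(\kappa_U-(1-\rho)\mu_1)/\rho$ in $M_1$, and from $(\kappa'_U-(1-\rho)\mu_2)/\rho$ in $M_2$. The overall pool laws are those in Lemma 5, so $\mathrm{TV}(Q_1,Q_2)\le9n\Delta\beta$.

*Case $\alpha n>\lambda$.* Put $\ell=\lfloor\alpha n/2\rfloor\ge\alpha n/4$. By the Chernoff bound, at least $\ell$ users are malicious, except with probability $e^{-\alpha n/8}\le1/(4K)$.

For $0\le i\le\ell$, let $U_i$ be a pool of $n-\ell$ bundles of law $\mu_1+\frac i\ell(\mu_2-\mu_1)$. Lemma 5 applies to consecutive laws with $m=n-\ell+1$, $\gamma=\Delta/\ell$ and $\rho=1$. With a maximal coupling, it gives valid bundles $z_i,z_i'$ such that $U_{i-1}+z_i=U_i+z_i'$, except with probability $9n\gamma\beta$. After gluing,

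$$U_0+\textstyle\sum_iz_i=U_\ell+\sum_iz_i',$$

except with probability $9n\Delta\beta$.

In $M_1$, the $\ell$ deviators observe $U_0$, sample the rest of the chain and submit the $z_i$. In $M_2$, they observe $U_\ell$, sample the rest and submit the $z_i'$.

In both cases, $\mathrm{TV}(Q_1,Q_2)\le9n\Delta\beta+1/(4K)\le n/(2K)$. So Lemma 11(b) applies.

**Conclusion.** Each step gives $\mathcal R^\star\ge G\Delta K/24$, where $G\ge H/8$ and $D\ge XAH/64$. Steps 1 and 3 prove the first claim. Since

$$\frac{\alpha K}{\varepsilon\sqrt{\bar n}}=\max\Big\{\frac\alpha\varepsilon\sqrt{DK},\ \frac{\alpha K}{\varepsilon\sqrt L}\Big\},$$

the four steps together give $\mathcal R^\star\ge cH\Phi(D)/\log(4K)$. Finally, $\Phi$ is nondecreasing and $\Phi(64D)\le64\Phi(D)$. ∎

### E. Proof of Lemma 8

**Privacy.** Since $\alpha\le1/2$, Definition 1 concerns at least $n/3$ users. Fix one of them. Reveal which of the others chose to send a uniform sign, and let $v$ be their number. This information does not depend on the data.

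The pool is then determined by the others' data and by the number $s$ of $+1$ messages among these $v$ users and the fixed user. Put $x=2s/(v+1)-1$. The law of $s$ is

$$2^{-(v+1)}\binom{v+1}{s}(1\pm qx),$$

where the sign is given by the fixed user's datum.

For a large constant $C_0$, we have $|x|\le C_0\sqrt{\iota/n}$ except with probability $4e^{-\iota}\le\beta$. This is trivial if $n\le C_0^2\iota$. Otherwise the Chernoff bound gives $v\ge n/12$ except with probability $e^{-\iota}$. Hoeffding's inequality and $1\pm qx\le3/2$ then give $|x|\le\sqrt{2\iota/(v+1)}$ except with probability $3e^{-\iota}$.

When the bound on $|x|$ holds, the likelihood ratio is at most $\frac{1+q|x|}{1-q|x|}\le e^{3q|x|}\le e^\varepsilon$, provided $c\le1/(3C_0)$.

**Utility.** Generate honest messages for all $t$ users. Their average is within $\sqrt{2\iota/t}$ of its mean, except with probability $2e^{-\iota}$. At most $\alpha t+\sqrt{\iota t/2}$ users are malicious, except with probability $e^{-\iota}$. Each of them changes $\bar y$ by at most $2/t$. The error is thus at most $(\sqrt{2\iota/t}+\alpha)/q\le\tau(t)$. ∎

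### F. Proof of Theorem 9

Each user sends at most one message, so privacy follows from Lemma 8. All estimates are accurate except with probability $1/K$, which contributes at most $H$ to the expected regret. Assume they are accurate. The true model is then never deleted.

Fix a completed stage $b$, and write $\tau=\tau(2^b)\ge K^{-1/2}$. Let $P_h(\cdot|x,a)$ be the true joint law of the reward and next state, and let $d_h^\pi(x,a)$ be the true visitation probability. Let $w_h(x,a)$ be the maximum of $\tau$ and of $d_h^{\pi'}(x,a)$ over the policies $\pi'$ probed so far in this stage.

On every event probed in this stage, a surviving model $M$ is within $2\tau$ of the truth. For probability vectors $P,P'$ and scalars $d,d'\ge0$, we have $d\|P-P'\|_1\le2\|dP-d'P'\|_1$. Hence, after the first probe,

$$w_h(x,a)\,\|(P_h-P_h^M)(\cdot|x,a)\|_1\le8X\tau,\qquad\|d_1-d_1^M\|_1\le4X^2\tau .$$

Coupling trajectories step by step gives

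$$|V^\pi-V_M^\pi|\le\frac H2\Big(\|d_1-d_1^M\|_1+\sum_{h,x,a}d_h^\pi(x,a)\,\|(P_h-P_h^M)(\cdot|x,a)\|_1\Big).$$

For a deterministic policy, the sum has at most $XH$ nonzero terms. If $d^\pi\le2w$ everywhere, the right side is at most $10X^2H^2\tau$, so the width of $\pi$ is at most $20X^2H^2\tau$.

After the first probe, any probe of a wider policy therefore doubles some $w_h(x,a)$. There are at most $\frac12XAH\log_2K<S-1$ doublings. The largest active width never increases, so it is at most $20X^2H^2\tau$ when the stage ends.

Now let $\pi$ be active, and optimal for $M\in\mathcal M$. An optimal policy $\pi^\star$ of the true model is also active. Thus

$$V^\star-V^\pi\le(V^{\pi^\star}-V_M^{\pi^\star})+(V_M^\pi-V^\pi)\le40X^2H^2\tau .$$

Put $N=2X^2HS=\widetilde O(X^3AH^2)$, so that stage $b$ has $N2^b$ episodes. Stage 0 costs at most $H\min\{N,K\}\le H\sqrt{NK}$. Stage $b+1$ starts only if $2^b\le K/N$. Since $t\,\tau(t)$ is nondecreasing, that stage costs at most

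$$N2^{b+1}\cdot40X^2H^2\tau(2^b)\le80X^2H^2K\,\tau(K/N).$$

There are $O(\log K)$ stages, and the regret never exceeds $HK$. The total is $\widetilde O(X^2H^2\Phi(N))=\widetilde O(X^2H^2\Phi(X^3AH^2))$. ∎
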